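\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\def\ra{\rangle}
\def\la{\langle}
\def\ve{\varepsilon}
\def\ph{\varphi}
\def\B{\mathbb{B}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\T{\mathcal{T}}
\def\h{\hfill\square}
\def\co{\mbox{\rm co}\,}
\def\cone{\mbox{\rm cone}\,}
\def\Finf{F_{\infty}}
\def\Fo{F^{\circ}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\begin{document}
\begin{center}
\vspace*{0.3in}
{\bf DIFFERENTIABLE MINIMAL TIME FUNCTIONS AND NONCONVEX TARGETS FOR
UNBOUNDED DYNAMICS IN REFLEXIVE SPACES}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small
\noindent{\bf Abstract:} A theorem that goes back to Motzkin says that a
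closed subset of a Euclidean space is convex if its distance function is
differentiable outside the set. The theorem extends to minimal time
functions generated by bounded smooth dynamics in reflexive Banach
spaces, and in this paper we ask what becomes of it when the dynamic is
unbounded. Let the dynamic be a smooth symmetric closed convex
neighborhood of the origin in a reflexive Banach space. We prove that the
convexity theorem holds if and only if the dynamic is the sum of its
asymptotic cone and a bounded set. For every other such dynamic there is
a nonconvex closed target outside of which the minimal time is positive,
attained, and continuously differentiable. When the dynamic is an
unbounded ellipsoid, every nonempty target can be enlarged to one with
these three properties and with unique projections, while its minimal
time function changes arbitrarily little on a given bounded set. We apply
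the results to the \emph{smallest intersecting ball problem} with
nonconvex targets.

\medskip
\noindent{\bf Key words.} Minimal time functions, unbounded dynamics,
Motzkin's theorem, Chebyshev sets, eikonal equation, the smallest
intersecting ball problem.
}

\section{Introduction and Preliminaries}

The distance function to a nonconvex closed subset of a Euclidean space
always has a point of nondifferentiability outside the set. This fact
goes back to the work of Bunt and Motzkin in the 1930s; see \cite{motz}.
By the work of Vlasov \cite{vla}, it persists in every Banach space with
a strictly convex dual: a closed set is convex if every point outside it
has a nearest point in the set and is a point of G\^ateaux
differentiability of the distance function. See also \cite{bfg} and the
surveys \cite{bv,fm}.\vspace*{0.05in}

Replacing the unit ball by a convex set $F$, called the dynamic, turns
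the distance to a nonempty target set $Q$ into the minimal time function
\begin{equation}\label{MT}
\T^F_Q(x)=\inf\{t\geq 0: (x+tF)\cap Q\neq \emptyset\};
\end{equation}
see, e.g., \cite{cw}. This function is the building block of the smallest
intersecting ball problem \cite{mnv,nas}. Given targets
$\Omega_1,\ldots,\Omega_m$ and a constraint set $\Omega$, one looks for a
set $x+rF$ with $x\in\Omega$ that meets every target and has the least
possible $r$. The associated optimization problem is
\begin{equation}\label{SIB}
\mbox{minimize }\T(x)=\max\{\T^F_{\Omega_i}(x): i=1,\ldots,m\}
\mbox{ subject to }x\in\Omega.
\end{equation}

Nam, Villalobos, and An \cite{nva} introduced unbounded dynamics into
this theory and computed the subdifferential of (\ref{MT}) for convex
targets. They proposed as the next step a differentiation theory for
nonconvex targets. A basic question for such a theory is whether the
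theorem of Motzkin and Vlasov survives: must a nonconvex target reveal
itself through a singularity of its minimal time function? We answer this
question for all smooth symmetric dynamics in reflexive spaces, and for
two classes of nonsymmetric ones.\vspace*{0.05in}

The following assumption is in force in the whole paper:
\begin{center}
\emph{$X$ is a real reflexive Banach space and $F\subseteq X$ is a closed
convex set with $0\in\mbox{\rm int}\,F$.}
\end{center}

Let $\rho_F(x)=\inf\{t\geq0: x\in tF\}$ be the Minkowski function of $F$,
and let $\Finf=\{d\in X: td\in F\mbox{ for all }t>0\}$ be the asymptotic
cone. The function $\rho_F$ is sublinear and $\ell$-Lipschitz for some
$\ell\geq 0$, and
\begin{equation*}
F=\{\rho_F\leq1\},\qquad \Finf=\{\rho_F=0\},\qquad
\T^F_Q(x)=\inf_{q\in Q}\rho_F(q-x);
\end{equation*}
see \cite[Section 3]{nva}. Hence $\ph=\T^F_Q$ satisfies
\begin{equation}\label{L}
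\ph(x)-\ph(y)\leq\rho_F(y-x)\mbox{ for all }x,y.
\end{equation}
The \emph{projection} of $x$ to $Q$ is the set
$\Pi_F(x;Q)=\{q\in Q:\rho_F(q-x)=\T^F_Q(x)\}$.

\begin{definition}
A nonempty closed set $Q\subseteq X$ is called \emph{smoothly reachable}
if $\T^F_Q$ is positive and continuously Fr\'echet differentiable ($C^1$)
on $X\setminus Q$, and $\Pi_F(x;Q)\neq\emptyset$ for all $x\notin Q$.
\end{definition}

Positivity means that $Q$ is the whole zero set of $\T^F_Q$. It rules out
trivial examples, such as a nonconvex set $Q$ for which $Q-\Finf$ is
convex.\vspace*{0.05in}

Call $F$ \emph{decomposable} if $F=\Finf+C$ for some bounded set $C$. Our
first main result, Theorem \ref{dich}, states that for a smooth symmetric
dynamic, all smoothly reachable sets are convex if and only if the
dynamic is decomposable. In particular, if such a dynamic contains no
line, then Motzkin's theorem holds exactly when the dynamic is bounded.
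The sufficiency is an adaptation of Vlasov's argument. The new part is
the necessity, which we prove for a class of dynamics that need be
neither smooth nor symmetric. For a strictly convex dynamic of this
class, the nonconvex target that we construct has unique projections.

Our second main result, Theorem \ref{dense}, shows that for an unbounded
ellipsoid the failure is total. Every nonempty set is contained in a
smoothly reachable set whose minimal time function is uniformly close to
the original one on a prescribed bounded set. Both results come from one
construction, Theorem \ref{core}: a bounded convex function on the polar
of $F$ that has subgradients only at the support functionals of
$F$.\vspace*{0.05in}

The closest earlier work known to us concerns Chebyshev sets, that is,
sets with unique nearest points. Johnson \cite{joh} constructed a
nonconvex Chebyshev set with a convex complement in the inner product
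space $c_{00}$ of finitely supported sequences; see \cite{jia,bv,fm} for
corrected and simplified accounts. Chebyshev sets with bounded convex
complements were named Klee caverns by Asplund \cite{asp}. Johnson's
construction proceeds through finite dimensional Euclidean subspaces that
exhaust $c_{00}$, and no infinite dimensional Banach space can be
exhausted in this way. The recent preprint \cite{hil} constructs
nonconvex Chebyshev sets in all infinite dimensional Hilbert spaces. By
Vlasov's theorem, those sets are not smoothly reachable for the unit
ball. We use neither construction. The general idea of moving a
singularity out of a space by means of a weaker incomplete norm is known
from infinite dimensional topology; see Bessaga \cite{bes}. Our use of
stereographic projection is a variant of the inversion method of Ficken;
see \cite{klee,asp}.\vspace*{0.05in}

We now fix the remaining notation. The closed unit ball of $X$ is $\B$,
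the norm distance from $x$ to a set $A$ is $d(x;A)$, and
$\sigma_A(u)=\sup\{\la u,x\ra: x\in A\}$ for $u\in X^*$. We identify
$X^{**}$ with $X$, so subgradients of convex functions on $X^*$ are
elements of $X$. The polar
\begin{equation*}
\Fo=\{u\in X^*:\sigma_F(u)\leq1\}
=\{u\in X^*:\la u,x\ra\leq\rho_F(x)\mbox{ for all }x\in X\}
\end{equation*}
is convex and weakly compact, and $\rho_F(x)=\max\{\la u,x\ra:u\in\Fo\}$.
The set of \emph{support functionals} of $F$ is
\begin{equation*}
S(F)=\{u\in\Fo:\la u,v\ra=1\mbox{ for some }v\in F\}.
\end{equation*}
The dynamic is \emph{smooth} if for each $v\in F$ there is at most one
$u\in\Fo$ with $\la u,v\ra=1$. It is \emph{strictly convex} if for each
$u\in\Fo$ there is at most one such $v\in F$, and \emph{symmetric} if
$F=-F$. Finally, $\N=\{1,2,\ldots\}$.\vspace*{0.05in}

Section 2 introduces the dynamics to which the construction applies, and
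Section 3 carries out the construction. In Section 4 we obtain nonconvex
smoothly reachable sets and prove the characterization. Section 5
contains the approximation of arbitrary targets and the applications to
problem (\ref{SIB}).

\section{Elongated Dynamics}

In infinite dimensions an unbounded convex set may have a trivial
asymptotic cone; compare \cite[Proposition 2.3]{nva}. This section
isolates a kind of unboundedness that the asymptotic cone does not
record. Consider the continuous seminorm
\begin{equation*}
\nu(x)=\max\{\rho_F(x),\rho_F(-x)\}=\max\{|\la u,x\ra|:u\in\Fo\}.
\end{equation*}

\begin{definition}\label{elong}
The dynamic $F$ is called \emph{elongated} if there is a bounded sequence
$\{x_k\}\subseteq X$ such that $\nu(x_k)\to0$ and
$\inf_k d(x_k;\Finf)>0$.
\end{definition}

Such a sequence has no norm cluster point, so elongated dynamics exist
only in infinite dimensions.

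\begin{proposition}\label{crit}
The dynamic $F$ is elongated in each of the following cases:\\[1ex]
{\rm (i)} $\Finf=\{0\}$ and $F\cap(-F)$ is unbounded.\\
{\rm (ii)} $F$ is symmetric and not decomposable.
\end{proposition}
\noindent{\bf Proof. }In both cases $\Finf$ is a linear subspace, and we
claim that $d(\cdot\,;\Finf)$ is unbounded on $F\cap(-F)$. This is clear
in case (i). In case (ii), a bound $d(v;\Finf)<R$ for all $v\in F$ would
give $F=\Finf+(F\cap R\B)$.

Choose $v_k\in F\cap(-F)$ with $0<r_k=d(v_k;\Finf)\to\infty$, and
$d_k\in\Finf$ with $\|v_k-d_k\|\leq2r_k$. Then $x_k=(v_k-d_k)/r_k$
satisfies $\|x_k\|\leq2$, $\nu(x_k)\leq1/r_k$, and $d(x_k;\Finf)=1$. $\h$

\begin{example}\label{ex1}{\rm
The unit ball of any continuous norm on $X$ that is not equivalent to the
given norm is elongated. Examples are the $L^p$ ball in $X=L^q(0,1)$ for
$1\leq p<q<\infty$, and the $L^2$ ball in the Sobolev space $X=H^1(0,1)$.
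A nonsymmetric example in $X=\ell^2\times\R$ is the paraboloid
\begin{equation*}
F=\Big\{(x,r):\sum_{n=1}^\infty x_n^2/n^2\leq1+r\Big\}.
\end{equation*}
Here $\Finf=\{0\}\times[0,\infty)$, and the standard basis of $\ell^2$
provides the sequence in Definition \ref{elong}.}
\end{example}

Elongation will be used only through the next lemma. We write
$\cone\Fo=\bigcup_{t>0}t\Fo$.

\begin{lemma}\label{seq}
Suppose $F$ is elongated, and let $\delta_m>0$ for $m\in\N$. Then there
are a weakly null sequence $\{e_m\}\subseteq X$ and a sequence
$\{e_m^*\}\subseteq\cone\Fo$ such that for all $m\in\N$,
\begin{equation*}
\nu(e_m)\leq\delta_m,\quad \|e_m^*\|\leq1,\quad \la e_m^*,e_m\ra\geq1,
\quad |\la e_l^*,e_m\ra|\leq\delta_m\mbox{ for all }l\neq m.
\end{equation*}
\end{lemma}
\noindent{\bf Proof. }Take $\{x_k\}$ from Definition \ref{elong}. After
scaling and passing to a subsequence, $d(x_k;\Finf)\geq2$ and
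$x_k\xrightarrow{w}\bar x$. Since $\nu$ is weakly lower semicontinuous,
$\nu(\bar x)=0$, that is, $\pm\bar x\in\Finf$. Subtracting $\bar x$
changes neither $\nu(x_k)$ nor $d(x_k;\Finf)$, so we may assume
$\bar x=0$.

By separation, there is $u_k\in X^*$ of norm one that is nonpositive on
$\Finf$ and satisfies $\la u_k,x_k\ra\geq2$. We have
$\Finf=\{x:\la u,x\ra\leq0\mbox{ for all }u\in\Fo\}$. By the bipolar
theorem and reflexivity, $u_k$ lies in the norm closure of $\cone\Fo$.
After a small perturbation,
\begin{equation*}
u_k\in\cone\Fo,\qquad\|u_k\|\leq1,\qquad\la u_k,x_k\ra\geq1.
\end{equation*}
We may also assume $u_k\xrightarrow{w}\bar u$. Choose $k_1<k_2<\cdots$
inductively so that $\nu(x_{k_m})\leq\delta_m$,
$|\la\bar u,x_{k_m}\ra|<\delta_m$, and
\begin{equation*}
|\la u_{k_l},x_{k_m}\ra|\leq\delta_m,\qquad
|\la u_{k_m},x_{k_l}\ra|\leq\delta_l\qquad\mbox{for all }l<m.
\end{equation*}
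Each condition holds once $k_m$ is large; for the last one, use
$|\la\bar u,x_{k_l}\ra|<\delta_l$. Put $e_m=x_{k_m}$ and
$e_m^*=u_{k_m}$. $\h$

\section{Convex Functions with Subgradients Only at Support Functionals}

In this section $F$ is elongated. We construct a convex function on $\Fo$
that is subdifferentiable exactly on $S(F)$. Adding any positive multiple
of it to a continuous convex function then forces all minimizers into
$S(F)$.

For $n\in\N$, define
\begin{equation*}
F_n=F\cap n^3\B,\qquad s_n(u)=1-\sigma_{F_n}(u).
\end{equation*}
For $u\in\Fo$ we have $1\geq s_1(u)\geq s_2(u)\geq\cdots\geq0$. Since the
sets $F_n$ are weakly compact and cover $F$, an element $u\in\Fo$
satisfies
\begin{equation}\label{supp}
u\in S(F)\mbox{ if and only if }s_n(u)=0\mbox{ for some }n.
\end{equation}

The function will be a series. Whenever $s_n(u)>0$, the subgradients of
its $n$th term have a component whose norm is of order $n$, and these
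components cannot add up to an element of $X$. At the same time, their
seminorm $\nu$ is much smaller than $s_n(u)$. This will prevent the
constraint $u\in\Fo$ from compensating for them.

For $n,j\in\N$, put
\begin{equation*}
\ve_n=2^{-n}n^{-3},\qquad t_j=2^{-j},\qquad
\delta_{n,j}=\frac{\ve_nt_j^2}{2n}.
\end{equation*}
Enumerate $\N\times\N$ and apply Lemma \ref{seq} to these numbers
$\delta_{n,j}$. We obtain $e_{n,j}\in X$, $e^*_{n,j}\in\cone\Fo$, and a
constant $M$ with $\|e_{n,j}\|\leq M$. Put also $t_\infty=0$ and
$e_{n,\infty}=0$. For $j\in\N\cup\{\infty\}$ and $u\in X^*$, define
\begin{equation*}
g_{n,j}(u)=\ve_n\big[(1-t_j)\sigma_{F_n}(u)+t_j-t_j^2\big]
-n\la u,e_{n,j}\ra.
\end{equation*}
Since $e_{n,j}\xrightarrow{w}0$ as $j\to\infty$, the map
$j\mapsto g_{n,j}(u)$ is continuous on the compact space
$\N\cup\{\infty\}$. Thus we can define a Lipschitz convex function on
$X^*$ by
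\begin{equation*}
g_n(u)=\max\{g_{n,j}(u):j\in\N\cup\{\infty\}\}.
\end{equation*}

\begin{lemma}\label{level}
Let $u\in\Fo$ and $n\in\N$. Then $0\leq g_n(u)\leq2^{-n}$, and every
element of $\partial g_n(u)$ has the form $y-w$, where
\begin{equation}\label{yw}
\|y\|\leq2^{-n},\qquad\|w\|\leq Mn,\qquad\nu(w)\leq2^{-n}s_n(u),
\end{equation}
and the following hold:\\[1ex]
{\rm (i)} If $s_n(u)=0$, then $w=0$.\\
{\rm (ii)} If $s_n(u)>0$, then $w/n$ is a convex combination of at most
four of the vectors $e_{n,j}$ with $j\in\N$.
\end{lemma}
\noindent{\bf Proof. }Write $s=s_n(u)$. For $j\in\N$ we have
$n|\la u,e_{n,j}\ra|\leq n\delta_{n,j}=\frac12\ve_nt_j^2$, and hence
\begin{equation}\label{sand}
\ve_nt_j\Big(s-\frac32t_j\Big)\leq g_{n,j}(u)-g_{n,\infty}(u)
\leq\ve_nt_j\Big(s-\frac12t_j\Big).
\end{equation}
Since $g_{n,\infty}(u)=\ve_n(1-s)$, it follows that
$0\leq g_n(u)\leq\ve_n\leq2^{-n}$.

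Let $J=\{j:g_{n,j}(u)=g_n(u)\}$. If $s=0$, then $J=\{\infty\}$ by
(\ref{sand}). If $s>0$, choose $i\in\N$ with $s/4<t_i\leq s/2$. Then
$t_i(s-\frac32t_i)\geq s^2/8$. So $\infty\notin J$, and every $j\in J$
satisfies $t_j(s-\frac12t_j)\geq s^2/8$, which implies
\begin{equation*}
s/8<t_j<2s.
\end{equation*}
Thus $J$ has at most four elements. In both cases $t_j^2\leq s$ for all
$j\in J$, because $t_j\leq1/2$.

We use the Ioffe--Tikhomirov formula \cite[Theorem 2.4.18]{zal}. For a
family of continuous convex functions that depends pointwise continuously
on an index in a compact Hausdorff space, it states that the
subdifferential of the maximum is the weak$^*$ closed convex hull of the
subdifferentials of the active functions. Here
\begin{equation*}
\partial g_{n,j}(u)\subseteq\ve_n(1-t_j)F_n-ne_{n,j}
\subseteq2^{-n}\B-ne_{n,j}.
\end{equation*}
Therefore $\partial g_n(u)$ lies in the weakly compact convex set
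$2^{-n}\B-n\,\co\{e_{n,j}:j\in J\}$. Finally,
$n\nu(e_{n,j})\leq\frac12\ve_nt_j^2\leq2^{-n}s$ for all $j\in J$. $\h$

\begin{theorem}\label{core}
Suppose $F$ is elongated. Then there is a lower semicontinuous convex
function $g:X^*\to[0,\infty]$ with $\mbox{\rm dom}\,g=\Fo$ and $g\leq1$
on $\Fo$ such that
\begin{equation*}
\partial g(u)\neq\emptyset\mbox{ if and only if }u\in S(F).
\end{equation*}
\end{theorem}
\noindent{\bf Proof. }Let $g=\sum_{n=1}^\infty g_n$ on $\Fo$ and
$g=\infty$ elsewhere. The series converges uniformly on the closed convex
set $\Fo$, so $g$ is convex and lower semicontinuous, with $0\leq g\leq1$
on $\Fo$. Let $u\in S(F)$ and choose $z_n\in\partial g_n(u)$. By
(\ref{supp}) and Lemma \ref{level}(i), $\|z_n\|\leq2^{-n}$ for large $n$.
Hence $\sum_nz_n$ converges to an element of $\partial g(u)$.

For the converse, let $x\in\partial g(u)$ and suppose that
$u\notin S(F)$. Then $s_n:=s_n(u)>0$ for all $n$. We reach a
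contradiction in three steps.\vspace*{0.05in}

\emph{Step 1: a sum rule.} By (\ref{yw}), every subgradient $z$ of $g_n$
at a point of $\Fo$ satisfies $\nu(z)\leq(\ell+1)2^{-n}$. For $u'\in\Fo$
and $\tau\in(0,1]$, the subgradient inequalities at $u$ and at
$u+\tau(u'-u)$ therefore give
\begin{equation*}
|g_n(u+\tau(u'-u))-g_n(u)|\leq2\tau(\ell+1)2^{-n}.
\end{equation*}
So the directional derivative of $g$ may be computed term by term:
\begin{equation}\label{dd}
\la u'-u,x\ra\leq g'(u;u'-u)
=\sum_{n=1}^\infty\max_{z\in\partial g_n(u)}\la u'-u,z\ra.
\end{equation}
The set $Z=\prod_n\partial g_n(u)$ is convex, and it is compact in the
product of the weak topologies. On $\Fo\times Z$, consider
\begin{equation*}
L(u',\{z_n\})=\sum_{n=1}^\infty\la u'-u,z_n\ra-\la u'-u,x\ra.
\end{equation*}
This function is affine in each variable, and it is continuous in the
second one because the series converges uniformly. By the minimax theorem
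\cite{fan} and (\ref{dd}),
$\max_Z\inf_{\Fo}L=\inf_{\Fo}\max_ZL\geq0$. Fix $\{z_n\}\in Z$ with
$L(u',\{z_n\})\geq0$ for all $u'\in\Fo$.

Write $z_n=y_n-w_n$ as in Lemma \ref{level}, and put
$a=x-\sum_ny_n\in X$. The series
\begin{equation*}
\Phi(u')=\la u',a\ra+\sum_{n=1}^\infty\la u',w_n\ra
\end{equation*}
converges absolutely on $\cone\Fo$ and is positively homogeneous there.
The choice of $\{z_n\}$ means that
\begin{equation}\label{max}
\Phi(u')\leq\lambda:=\Phi(u)\mbox{ for all }u'\in\Fo.
\end{equation}

\emph{Step 2: $\lambda>0$.} Fix $n\in\N$. By Lemma \ref{level}(ii), some
$e_{n,j}$ has weight at least $1/4$ in the convex combination $w_n/n$.
Lemma \ref{seq} gives
\begin{equation*}
\Phi(e^*_{n,j})\geq-\|a\|+\frac n4-\sum_{m,i\in\N}m\delta_{m,i}
\geq\frac n4-\|a\|-1.
\end{equation*}
This is positive for large $n$. A positive multiple of $e^*_{n,j}$
belongs to $\Fo$, so $\lambda>0$ by (\ref{max}).\vspace*{0.05in}

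\emph{Step 3: truncation.} Let $a_N=a+w_1+\cdots+w_{N-1}$ and
$\eta_N=2^{1-N}s_N$. Since $\{s_n\}$ is nonincreasing, (\ref{yw}) yields
\begin{equation*}
\|a_N\|\leq\|a\|+MN^2,\qquad
|\Phi(u')-\la u',a_N\ra|\leq\sum_{n\geq N}2^{-n}s_n\leq\eta_N
\end{equation*}
for all $u'\in\Fo$. Combining this with (\ref{max}), we get
\begin{equation*}
\rho_F(a_N)\leq\lambda+\eta_N,\qquad\la u,a_N\ra\geq\lambda-\eta_N.
\end{equation*}
Thus $v_N=a_N/(\lambda+\eta_N)$ belongs to $F$. For large $N$ we also
have $\|v_N\|\leq(\|a\|+MN^2)/\lambda\leq N^3$, so $v_N\in F_N$ and
\begin{equation*}
s_N\leq1-\la u,v_N\ra\leq\frac{2\eta_N}{\lambda+\eta_N}
\leq\frac{2^{2-N}}{\lambda}\,s_N.
\end{equation*}
Since $s_N>0$, this is impossible once $2^{2-N}<\lambda$. $\h$

\begin{corollary}\label{force}
Suppose $F$ is elongated. Let $g$ be as in Theorem \ref{core}, let
$h:X^*\to\R$ be continuous and convex, and let $\eta>0$.\\[1ex]
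{\rm (i)} Every minimizer of $h+\eta g$ belongs to $S(F)$.\\
{\rm (ii)} If $h(u_0)\leq0$ for some $u_0\in\Fo$, then there is a closed
convex set $C$ with
\begin{equation*}
\{u\in\Fo:h(u)\leq0\}\subseteq C\subseteq\{u\in\Fo:h(u)\leq\eta\}
\end{equation*}
such that for each $x\in X\setminus\Finf$, all maximizers of
$\la\cdot,x\ra$ over $C$ belong to $S(F)$.
\end{corollary}
\noindent{\bf Proof. }(i) At a minimizer $u$, the Moreau--Rockafellar sum
rule gives $0\in\partial h(u)+\eta\,\partial g(u)$. Hence
$\partial g(u)\neq\emptyset$.\\[1ex]
(ii) Let $C=\{u\in\Fo:h(u)+\frac\eta2g(u)\leq\eta\}$. The two inclusions
hold because $0\leq g\leq1$ on $\Fo$, and the constraint is strict at
$u_0$. Let $u$ maximize $\la\cdot,x\ra$ over $C$. By the Lagrange
multiplier rule under the Slater condition, there is $\mu\geq0$ such that
$u$ maximizes $\la\cdot,x\ra-\mu(h+\frac\eta2g)$ over $\Fo$. If $\mu>0$,
then $u\in S(F)$ by (i). If $\mu=0$, then $\la u,x\ra=\rho_F(x)>0$, so
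$u$ takes the value $1$ at $x/\rho_F(x)\in F$. $\h$

\section{Differentiability of Minimal Time Functions and Convexity of
Targets}

We now return to the minimal time function (\ref{MT}). The first two
results relate smoothly reachable sets to the eikonal equation
\begin{equation}\label{eik}
\sigma_F(-\nabla\ph(x))=1.
\end{equation}
For convex targets, a subgradient form of this equation appears in
\cite[Theorem 4.3]{nva}.

\begin{proposition}\label{nec}
Let $Q$ be smoothly reachable and let $x\notin Q$. Then
$-\nabla\T^F_Q(x)\in S(F)$. If $F$ is strictly convex, then $\Pi_F(x;Q)$
is a singleton.
\end{proposition}
\noindent{\bf Proof. }Put $u=-\nabla\T^F_Q(x)$ and $r=\T^F_Q(x)>0$.
Differentiating (\ref{L}) gives $u\in\Fo$. Let $q\in\Pi_F(x;Q)$ and
$v=(q-x)/r\in F$. Then $\T^F_Q(x+tv)\leq r-t$ for $0\leq t\leq r$, so
$\la u,v\ra\geq1$. Hence $\la u,v\ra=1$. If $F$ is strictly convex, this
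equality determines $v$, and thus $q$. $\h$

\begin{lemma}\label{suf}
Let $\ph:X\to\R$ be a concave $C^1$ function with $-\nabla\ph(x)\in S(F)$
for all $x\in X$. Then $Q=\{\ph\leq0\}$ is smoothly reachable, its
complement is convex, and $\T^F_Q=\max\{\ph,0\}$.
\end{lemma}
\noindent{\bf Proof. }By concavity,
$\ph(x)-\ph(y)\leq\la-\nabla\ph(y),y-x\ra\leq\rho_F(y-x)$, so (\ref{L})
holds. Suppose $r=\ph(x)>0$. Then $\rho_F(q-x)\geq r$ for all $q\in Q$.
Choose $v\in F$ with $\la-\nabla\ph(x),v\ra=1$. Concavity gives
$\ph(x+rv)\leq\ph(x)-r=0$, so $x+rv\in Q$. It follows that $Q$ is
nonempty, $\T^F_Q(x)=r$, and $x+rv\in\Pi_F(x;Q)$. The remaining
assertions are immediate. $\h$\vspace*{0.05in}

For an elongated dynamic, such solutions of (\ref{eik}) approximate every
concave function that satisfies (\ref{L}).

\begin{theorem}\label{flex}
Suppose $F$ is elongated. Let $\psi:X\to\R$ be a concave function
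satisfying {\rm (\ref{L})}, let $\Omega\subseteq X$ be nonempty and
bounded, and let $\ve>0$. Then there is a concave $C^1$ function
$\ph:X\to\R$ such that
\begin{equation*}
-\nabla\ph(x)\in S(F)\mbox{ for all }x\in X,\qquad
\ph\leq\psi\mbox{ on }X,\qquad\ph\geq\psi-\ve\mbox{ on }\Omega.
\end{equation*}
If $X$ is a Hilbert space, then $\ph$ can be chosen with a Lipschitz
gradient.
\end{theorem}
\noindent{\bf Proof. }By Troyanski's theorem \cite{tro}, the reflexive
space $X^*$ has an equivalent locally uniformly rotund norm
$\|\cdot\|_0$. This means that $u_k\to u$ whenever $\Delta(u,u_k)\to0$,
where
\begin{equation*}
\Delta(u,u')=2\|u\|_0^2+2\|u'\|_0^2-\|u+u'\|_0^2\geq0.
\end{equation*}
We scale this norm so that $\|u\|_0\leq1$ on $\Fo$. In a Hilbert space we
take a multiple of the original norm. With $g$ from Theorem \ref{core},
define
\begin{equation*}
h(u)=\sup_{y\in\Omega}\{\la u,y\ra+\psi(y)\},\qquad
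\Gamma(u)=h(u)+\frac\ve2\big(g(u)+\|u\|_0^2-2\big).
\end{equation*}
The function $h$ is finite, convex, and Lipschitz on $X^*$, and
$h-\ve\leq\Gamma\leq h$ on $\Fo$. Put
\begin{equation*}
\ph(x)=\min\{\Gamma_x(u):u\in\Fo\},\quad\mbox{where }
\Gamma_x(u)=\Gamma(u)-\la u,x\ra.
\end{equation*}
Then $\ph$ is concave. By weak compactness and strict convexity of
$\Gamma_x$, the minimum is attained at a unique point $u(x)$. Corollary
\ref{force}(i) gives $u(x)\in S(F)$.

Let $u=u(x)$ and $u'=u(y)$. Comparing the values of $\Gamma_x$ at $u$ and
at $(u+u')/2$, and then using $\Gamma_y(u')\leq\Gamma_y(u)$, we obtain
\begin{equation*}
\frac\ve4\Delta(u,u')\leq\Gamma_x(u')-\Gamma_x(u)\leq\la u'-u,y-x\ra
\leq\|u'-u\|\,\|y-x\|.
\end{equation*}
Since $\Fo$ is bounded, the map $u(\cdot)$ is norm continuous. In the
Hilbert case $\Delta(u,u')=\|u-u'\|_0^2$, so this map is Lipschitz. The
inequalities
\begin{equation*}
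-\la u(y),y-x\ra\leq\ph(y)-\ph(x)\leq-\la u(x),y-x\ra
\end{equation*}
now show that $\ph$ is $C^1$ with $\nabla\ph(x)=-u(x)$.

If $x\in\Omega$, then $h(u)-\la u,x\ra\geq\psi(x)$ for all $u$, so
$\ph(x)\geq\psi(x)-\ve$. For an arbitrary $x\in X$, choose
$u\in\partial(-\psi)(x)$. Then $u\in\Fo$ by (\ref{L}), and
$h(u)\leq\la u,x\ra+\psi(x)$. Hence
$\ph(x)\leq\Gamma_x(u)\leq\psi(x)$. $\h$

\begin{theorem}\label{cavern}
Suppose $F$ is elongated and $0<\ve<1$. Then there is a nonconvex
smoothly reachable set $Q$ with a convex complement such that
\begin{equation}\label{near}
\{\rho_F\geq1\}\subseteq Q\subseteq\{\rho_F\geq1-\ve\}.
\end{equation}
If $F$ is strictly convex, then every $x\notin Q$ has exactly one
projection to $Q$. If $X$ is a Hilbert space, then $Q$ can be chosen so
that $\nabla\T^F_Q$ is Lipschitz on $X\setminus Q$.
\end{theorem}
\noindent{\bf Proof. }Apply Theorem \ref{flex} with $\psi=1-\rho_F$ and
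$\Omega=\{0\}$. The resulting function satisfies (\ref{L}), so
\begin{equation}\label{squeeze}
1-\ve-\rho_F\leq\ph\leq1-\rho_F.
\end{equation}
By Lemma \ref{suf}, $Q=\{\ph\leq0\}$ is smoothly reachable and has a
convex complement, and (\ref{squeeze}) gives (\ref{near}). The function
$\T^F_Q=\max\{\ph,0\}$ is bounded, vanishes on $Q$, and is positive at
$0$, so it is not convex. Since convex targets have convex minimal time
functions \cite[Theorem 3.3]{nva}, the set $Q$ is not convex. The last
two assertions follow from Proposition \ref{nec} and Theorem \ref{flex}.
$\h$

\begin{example}{\rm
Let $1<p<2$, $X=L^2(0,1)$, and $F=\{x\in X:\|x\|_p\leq1\}$. Theorem
\ref{cavern} gives a nonconvex set $Q\subseteq L^2(0,1)$ in which every
square integrable function has exactly one best approximation in the
$L^p$ norm. Outside $Q$, the error of best approximation has a Lipschitz
gradient with respect to the $L^2$ norm.}
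\end{example}

For smooth decomposable dynamics no such sets exist. The proof below
follows Vlasov's method of increasing balls \cite{vla}; see also
\cite{bfg,fm}. We give it in full, since $F$ may be unbounded and
nonsymmetric.

\begin{proposition}\label{vlasov}
Suppose $F$ is smooth and decomposable. Let $\ph:X\to\R$ satisfy
{\rm (\ref{L})}. If $\ph$ is G\^ateaux differentiable and satisfies
{\rm (\ref{eik})} at every point where it is positive, then
$\max\{\ph,0\}$ is convex. In particular, every smoothly reachable set is
convex.
\end{proposition}
\noindent{\bf Proof. }Choose $R>0$ such that $F=\Finf+K$ with
$K=F\cap R\B$. Each $u\in\Fo$ is nonpositive on $\Finf$, so it attains
its supremum over $F$ at a point of the weakly compact set $K$.

We first show that if $\ph(x)>0$ and $\delta>0$, then there is $y\in X$
with
\begin{equation}\label{step}
\ph(y)=\ph(x)+1,\qquad\rho_F(x-y)\leq1+\delta.
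\end{equation}
Let $\theta=1/(1+\delta)$, and consider the closed set
\begin{equation*}
A=\{y\in X:\theta\rho_K(x-y)\leq\ph(y)-\ph(x)\leq1\},
\end{equation*}
which contains $x$. Ekeland's variational principle \cite{eke} gives
$y\in A$ such that $\ph(z)\leq\ph(y)+\frac{\theta}{2R}\|z-y\|$ for all
$z\in A$. Suppose $\ph(y)<\ph(x)+1$. Since $\ph(y)\geq\ph(x)>0$, there is
$v\in K$ with $\la-\nabla\ph(y),v\ra=1$. For small $t>0$, the point
$z=y-tv$ satisfies
\begin{equation*}
\ph(y)+\theta t\leq\ph(z)\leq\ph(x)+1,\qquad
\rho_K(x-z)\leq\rho_K(x-y)+t.
\end{equation*}
So $z\in A$ and $\|z-y\|\leq Rt$, which contradicts the choice of $y$.
Hence $\ph(y)=\ph(x)+1$, and (\ref{step}) follows from
$\rho_F\leq\rho_K$.

Now fix $x_0$ with $\ph(x_0)>0$, and fix $\delta>0$. Repeated use of
(\ref{step}) gives points $x_k$ with $\ph(x_k)=\ph(x_0)+k$ and
$\rho_F(x_{k-1}-x_k)\leq1+\delta2^{-k}$. The convex functions
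\begin{equation*}
b_k(z)=\rho_F(z-x_k)-k+\delta2^{-k},\qquad k\geq0,
\end{equation*}
form a nonincreasing sequence, and $b_k\geq\ph(x_0)-\ph$ by (\ref{L}).
Their limit $b$ is a finite convex function with
$b(z+w)-b(z)\leq\rho_F(w)$ for all $z,w\in X$, and
$b(x_k)\leq\delta-k$.

Let $u$ be a subgradient of $b$ at some point $z$. Then $u\in\Fo$ and
\begin{equation*}
\la u,x_0-x_k\ra\geq k-\delta+b(z)+\la u,x_0-z\ra.
\end{equation*}
The points $v_k=(x_0-x_k)/(k+\delta)$ lie in $F$, so $\la u,v_k\ra\to1$.
If $u'$ is another subgradient of $b$, at any point, it follows that
$\sigma_F(u+u')=2$. This supremum is attained at some $v\in F$, and then
$\la u,v\ra=\la u',v\ra=1$. Smoothness gives $u=u'$, so $b$ is affine.

Thus $\ph(x_0)-b$ is an affine minorant of $\ph$ whose value at $x_0$ is
at least $\ph(x_0)-\delta$. Consequently $\max\{\ph,0\}$ is a supremum of
affine functions. The last assertion follows by taking $\ph=\T^F_Q$ and
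using Proposition \ref{nec} and $Q=\{\T^F_Q\leq0\}$.
$\h$\vspace*{0.05in}

For smooth symmetric dynamics, the preceding results cover all cases.

\begin{theorem}\label{dich}
Suppose $F$ is smooth and symmetric. The following are
equivalent:\\[1ex]
{\rm (i)} $F=\Finf+C$ for some bounded set $C$.\\
{\rm (ii)} Every smoothly reachable subset of $X$ is convex.\\
{\rm (iii)} Every $C^1$ function that satisfies {\rm (\ref{eik})} on all
of $X$ is affine.\\[1ex]
If $\Finf=\{0\}$, these conditions hold if and only if $F$ is bounded.
\end{theorem}
\noindent{\bf Proof. }Assume (i). Then (ii) holds by Proposition
\ref{vlasov}. Let $\ph$ be as in (iii). It satisfies (\ref{L}) by the
mean value theorem. Proposition \ref{vlasov}, applied to $\ph+c$, shows
that $\max\{\ph,-c\}$ is convex for all $c\in\R$. Hence $\ph$ is convex.
By symmetry $-\ph$ also solves (\ref{eik}), so $\ph$ is affine.

If (i) fails, then $F$ is elongated by Proposition \ref{crit}, and (ii)
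fails by Theorem \ref{cavern}. The function $\ph$ in (\ref{squeeze})
solves (\ref{eik}) on $X$. It is nonconstant and bounded above, so (iii)
fails as well. $\h$

\section{Approximation of Targets and the Smallest Intersecting Ball
Problem}

The targets of Section 4 have convex complements. In this section we show
that for unbounded ellipsoids, smoothly reachable sets approximate
targets of any shape. We then draw the consequences for problem
(\ref{SIB}).

We call $F$ an \emph{ellipsoid} if $F=\{x\in X:(x|x)\leq1\}$ for a
continuous positive definite inner product $(\cdot|\cdot)$ on $X$. In
this case we write $|x|=\rho_F(x)=(x|x)^{1/2}$. An ellipsoid is smooth,
strictly convex, and symmetric, and its asymptotic cone is $\{0\}$. The
$L^2$ ball in $H^1(0,1)$ is an unbounded ellipsoid.

\begin{theorem}\label{dense}
Suppose $F$ is an unbounded ellipsoid. Let $Q_0\subseteq X$ be nonempty,
let $\Omega\subseteq X$ be nonempty and bounded, and let $\ve>0$. Then
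there is a smoothly reachable set $Q\supseteq Q_0$ such that
\begin{equation}\label{close}
\T^F_{Q_0}(x)-\ve\leq\T^F_Q(x)\leq\T^F_{Q_0}(x)\mbox{ for all }
x\in\Omega.
\end{equation}
Moreover, every $x\in X$ has exactly one projection $P(x)$ to $Q$, and
$P:(X,|\cdot|)\to(X,|\cdot|)$ is continuous.
\end{theorem}
\noindent{\bf Proof. }We transfer the target to a sphere, where balls
become caps, and apply Corollary \ref{force}(ii) there.\vspace*{0.05in}

\emph{Step 1: construction of $Q$.} In the reflexive space $X\times\R$,
consider the unbounded ellipsoid $E=\{(x,r):|x|^2+r^2\leq1\}$. It is
elongated by Proposition \ref{crit}. Let $H$ be the completion of
$(X,|\cdot|)$. We regard $H$ as a subspace of $X^*$ through the
continuous injection $\xi\mapsto(\xi|\cdot)$. By the Riesz representation
theorem, $E^\circ$ is the closed unit ball of the Hilbert space
$H\times\R$. By the equality case of the Cauchy--Schwarz inequality,
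$S(E)$ consists of those unit vectors of $H\times\R$ that lie in
$X\times\R$. The inverse stereographic projection
\begin{equation*}
\pi(q)=\Big(\frac{2q}{|q|^2+1},\frac{|q|^2-1}{|q|^2+1}\Big)
\end{equation*}
maps $X$ bijectively onto $S(E)\setminus\{(0,1)\}$, and
$\pi^{-1}(\xi,\theta)=\xi/(1-\theta)$.

For $x\in X$ and $t\geq0$, define an affine function on $X^*\times\R$ by
\begin{equation*}
\Lambda_{x,t}(u)=1+|x|^2-t-\big\la u,(2x,|x|^2-t-1)\big\ra.
\end{equation*}
The vector $(2x,|x|^2-t-1)$ is never zero, and direct computation gives
\begin{equation}\label{cap}
\Lambda_{x,t}(0,1)=2,\qquad
\Lambda_{x,t}(\pi(q))=\frac{2(|q-x|^2-t)}{|q|^2+1}.
\end{equation}
Write $T_0=\T^F_{Q_0}$, and put
\begin{equation*}
R=\sup_{y\in\Omega}\big(|y|+T_0(y)\big),\qquad
\eta=\frac{2\ve^2}{R^2+1},\qquad
h=\sup_{y\in\Omega}\big(-\Lambda_{y,T_0(y)^2}\big).
\end{equation*}
Since $\Omega$ is bounded, $R<\infty$ and $h$ is a finite Lipschitz
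convex function on $X^*\times\R$. By (\ref{cap}), $h\leq0$ on $\pi(Q_0)$.
Let $C\subseteq E^\circ$ be the set given by Corollary \ref{force}(ii)
for $E$, $h$, and $\eta$. It is closed, bounded, and convex in
$H\times\R$, and hence weakly compact there. Define
\begin{equation*}
Q=\{q\in X:\pi(q)\in C\}.
\end{equation*}
Then $Q_0\subseteq Q$.\vspace*{0.05in}

\emph{Step 2: existence and uniqueness of projections.} Fix $x\in X$. The
function $m(t)=\min_C\Lambda_{x,t}$ is continuous on $[0,\infty)$. The
vector $(2x,|x|^2-1)$ has length $1+|x|^2$ in $H\times\R$, so
$m(0)\geq0$. Since $Q\neq\emptyset$, (\ref{cap}) gives $m(t)<0$ for large
$t$. Choose $t\geq0$ with $m(t)=0$.

By the choice of $C$, all minimizers of $\Lambda_{x,t}$ over $C$ belong
to $S(E)$. They form a convex subset of the unit sphere of $H\times\R$,
so there is exactly one. It differs from $(0,1)$ by (\ref{cap}), and
hence equals $\pi(P(x))$ for some $P(x)\in Q$. Now (\ref{cap}) shows that
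$|q-x|^2\geq t$ for all $q\in Q$, with equality exactly for $q=P(x)$.
Thus $t=\T^F_Q(x)^2$ and $\Pi_F(x;Q)=\{P(x)\}$. In particular,
$Q=\{\T^F_Q=0\}$, so $Q$ is closed.\vspace*{0.05in}

\emph{Step 3: continuity and differentiability.} Keep $x$ and $t$ as in
Step 2, and let $|x_k-x|\to0$. Then $t_k=\T^F_Q(x_k)^2\to t$, and
$\Lambda_{x_k,t_k}\to\Lambda_{x,t}$ uniformly on $C$. So
$\{\pi(P(x_k))\}$ is a minimizing sequence for $\Lambda_{x,t}$ on $C$,
and it converges weakly in $H\times\R$ to the unique minimizer
$\pi(P(x))$. All these vectors have length one, so the convergence is
strong. The formula for $\pi^{-1}$ gives $|P(x_k)-P(x)|\to0$.

For $x,y\in X$, the minimality of $P(x)$ and $P(y)$ yields
\begin{align*}
2(x-P(y)\,|\,y-x)&\leq\T^F_Q(y)^2-\T^F_Q(x)^2-|y-x|^2\\
&\leq2(x-P(x)\,|\,y-x).
\end{align*}
Since $|\cdot|\leq\ell\|\cdot\|$, the function $(\T^F_Q)^2$ is $C^1$ on
$X$, with derivative $2(x-P(x)\,|\,\cdot)$ at $x$. Therefore $Q$ is
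smoothly reachable.\vspace*{0.05in}

\emph{Step 4: the estimate.} The inclusion $Q_0\subseteq Q$ gives
$\T^F_Q\leq T_0$. Let $y\in\Omega$ and $q=P(y)$. Then $|q|\leq R$ and
$h(\pi(q))\leq\eta$, so by (\ref{cap}),
\begin{equation*}
\big(T_0(y)-\T^F_Q(y)\big)^2\leq T_0(y)^2-|q-y|^2
\leq\frac\eta2(R^2+1)=\ve^2.
\end{equation*}
This proves (\ref{close}). $\h$\vspace*{0.05in}

The next example shows that unboundedness of the ellipsoid is also
necessary.

\begin{example}{\rm
Let $F$ be an ellipsoid, let $|a|=1$, and take $Q_0=\{a,-a\}$ and
$\Omega=\{0\}$. If $F$ is bounded, then by Proposition \ref{vlasov} every
smoothly reachable set $Q\supseteq Q_0$ contains the origin. So
(\ref{close}) fails for every $\ve<1$. If $F$ is unbounded, then
$\T^F_Q(0)$ can be made as close to $1$ as we wish.}
\end{example}

Applying Theorem \ref{dense} to each target gives the following
regularization of problem (\ref{SIB}). It keeps the dynamic, the
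constraint set, and the number of targets.

\begin{corollary}
Suppose $F$ is an unbounded ellipsoid. Consider problem {\rm (\ref{SIB})}
with arbitrary nonempty targets and a nonempty bounded constraint set
$\Omega$. For every $\ve>0$ there are smoothly reachable sets
$Q_i\supseteq\Omega_i$ with unique projections such that
\begin{equation*}
\T(x)-\ve\leq\max\{\T^F_{Q_i}(x):i=1,\ldots,m\}\leq\T(x)
\mbox{ for all }x\in\Omega.
\end{equation*}
In particular, the optimal values of the two problems differ by at most
$\ve$, and any optimal solution of the new problem is $\ve$-optimal for
the original one.
\end{corollary}

For a general elongated dynamic we can describe all uniform limits of the
objective functions on a compact constraint set, if the number of targets
is allowed to vary. For a smooth decomposable dynamic, by contrast,
Proposition \ref{vlasov} shows that smoothly reachable targets produce
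only convex objective functions.

\begin{theorem}
Suppose $F$ is elongated. Let $\Omega\subseteq X$ be nonempty and
compact, and let $f:\Omega\to[0,\infty)$. The following are
equivalent:\\[1ex]
{\rm (i)} $f(x)-f(y)\leq\rho_F(y-x)$ for all $x,y\in\Omega$.\\
{\rm (ii)} For every $\ve>0$ there are finitely many smoothly reachable
targets for which the objective function of {\rm (\ref{SIB})} satisfies
$|\T-f|\leq\ve$ on $\Omega$.
\end{theorem}
\noindent{\bf Proof. }Inequality (\ref{L}) is preserved by maxima and by
limits, so (ii) implies (i).

Assume (i). Choose $y_1,\ldots,y_m\in\Omega$ such that each $x\in\Omega$
satisfies $\nu(x-y_i)\leq\ve/3$ for some $i$. The functions
$\psi_i(x)=f(y_i)-\rho_F(x-y_i)$ are concave on $X$ and satisfy
(\ref{L}). By (i),
\begin{equation*}
f-\frac{2\ve}3\leq\max\{0,\psi_1,\ldots,\psi_m\}\leq f\mbox{ on }\Omega.
\end{equation*}
Theorem \ref{flex} and Lemma \ref{suf} provide smoothly reachable sets
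$\Omega_i$ with $|\T^F_{\Omega_i}-\max\{\psi_i,0\}|\leq\ve/3$ on
$\Omega$. These targets satisfy (ii). $\h$

\section{Concluding Remarks}

Among smooth symmetric dynamics in reflexive spaces, Motzkin's theorem
holds precisely for those whose unboundedness is entirely accounted for
by the asymptotic cone. For all the others, a nonconvex target can have a
$C^1$ minimal time function outside the target, with the minimal time
attained from every point. The nonconvex theory proposed in \cite{nva}
therefore differs from the theory for bounded dynamics at a basic level.

We have not obtained a characterization for nonsymmetric dynamics.
Theorem \ref{cavern} and Proposition \ref{vlasov} do not use symmetry,
but a nonsymmetric dynamic may be neither elongated nor decomposable.
This happens, for instance, when $F$ is unbounded, $\Finf=\{0\}$, and
$F\cap(-F)$ is bounded. Our proofs also rely on reflexivity, and they
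give no bound on the size of the targets; those in Theorem \ref{cavern}
are unbounded. Finally, it would be interesting to determine which
dynamics other than ellipsoids have the approximation property of Theorem
\ref{dense}.

\begin{thebibliography}{99}
\small

\bibitem{asp} E. Asplund, \v{C}eby\v{s}ev sets in Hilbert space, Trans.
Amer. Math. Soc. 144 (1969), 235--240.

\bibitem{bv} V. S. Balaganskii and L. P. Vlasov, The problem of convexity
of Chebyshev sets, Russian Math. Surveys 51 (1996), 1127--1190.

\bibitem{bes} C. Bessaga, Every infinite-dimensional Hilbert space is
diffeomorphic with its unit sphere, Bull. Acad. Polon. Sci. S\'er. Sci.
Math. Astronom. Phys. 14 (1966), 27--31.

\bibitem{bfg} J. M. Borwein, S. P. Fitzpatrick, and J. R. Giles, The
differentiability of real functions on normed linear space using
generalized subgradients, J. Math. Anal. Appl. 128 (1987), 512--534.

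\bibitem{cw} G. Colombo and P. R. Wolenski, The subgradient formula for
the minimal time function in the case of constant dynamics in Hilbert
space, J. Global Optim. 28 (2004), 269--282.

\bibitem{eke} I. Ekeland, On the variational principle, J. Math. Anal.
Appl. 47 (1974), 324--353.

\bibitem{fan} K. Fan, Minimax theorems, Proc. Nat. Acad. Sci. U.S.A. 39
(1953), 42--47.

\bibitem{fm} J. Fletcher and W. B. Moors, Chebyshev sets, J. Aust. Math.
Soc. 98 (2015), 161--231.

\bibitem{jia} M. Jiang, On Johnson's example of a nonconvex Chebyshev
set, J. Approx. Theory 74 (1993), 152--158.

\bibitem{joh} G. G. Johnson, A nonconvex set which has the unique nearest
point property, J. Approx. Theory 51 (1987), 289--332.

\bibitem{klee} V. Klee, Convexity of Chebyshev sets, Math. Ann. 142
(1961), 292--304.

\bibitem{mnv} B. S. Mordukhovich, N. M. Nam, and C. Villalobos, The
smallest enclosing ball problem and the smallest intersecting ball
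problem: existence and uniqueness of solutions, arXiv:1111.1280 (2011).

\bibitem{motz} T. Motzkin, Sur quelques propri\'et\'es
caract\'eristiques des ensembles convexes, Atti Accad. Naz. Lincei Rend.
(6) 21 (1935), 562--567.

\bibitem{nas} N. M. Nam, N. T. An, and J. Salinas, Applications of convex
analysis to the smallest intersecting ball problem, arXiv:1105.2132
(2011).

\bibitem{nva} N. M. Nam, C. Villalobos, and N. T. An, Minimal time
functions and the smallest intersecting ball problem generated by
unbounded dynamics, arXiv:1112.5688 (2011).

\bibitem{hil} Nonconvex Chebyshev sets in real Hilbert spaces, preprint,
arXiv:2612.13653 (2026).

\bibitem{tro} S. L. Troyanski, On locally uniformly convex and
differentiable norms in certain non-separable Banach spaces, Studia Math.
37 (1971), 173--180.

\bibitem{vla} L. P. Vlasov, Almost convex and Chebyshev sets, Math. Notes
8 (1970), 776--779.

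\bibitem{zal} C. Z\u{a}linescu, Convex Analysis in General Vector Spaces,
World Scientific, River Edge, NJ, 2002.

\end{thebibliography}
\end{document}
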